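# A Short Proof of the Saigal–Todd Acceleration Theorem for Fixed Point Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Saigal and Todd accelerated a complementary pivoting algorithm by inserting $m$ Newton-type steps between restarts. Suppose the mapping has a Lipschitz continuous derivative, nonsingular at every zero, and that the fixed point steps converge with bounded outputs. They showed that, for suitable grid sizes, each restart in $R^n$ eventually takes $n+1$ pivots, and that their two sequences of iterates converge with Q-order at least $m+1$ and R-order at least $m+2$, respectively. We derive all of this from one contraction estimate and one convexity argument, under slightly weaker conditions on the grid sizes and on the local starting point.

## 1. Introduction

Give $R^n$ the norm $\|x\|=\max_q|x_q|$, and give matrices the induced norm. We are concerned with finding a zero of a mapping $\ell:R^n\to R^n$ by the algorithm of Eaves and Saigal [5], a descendant of Scarf's method [9]. Saigal [7] made it quadratically convergent by restarting with a finite difference Jacobian. Saigal and Todd [8] reused this matrix for $m$ parallel chord steps, as in Shamanskii's method [10] (see also [3], [4]).

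Their main result has two parts, both for Lipschitz continuous $\ell'$. The first [8, Theorem 3.6] assumes nonsingular zeros, convergent fixed point steps with bounded outputs, and grids that are not refined too fast. It says that the algorithm eventually runs in cycles of $n+1$ pivots and $m$ chord steps, and converges to a zero. The second [8, Theorem 4.3] gives the order of convergence of these cycles near a nonsingular zero. We prove both parts in full. Their Theorem 5.1, a separate boundedness result for a modified algorithm, is neither used nor reproved here.

The proof in [8] is the only one we know. It rests on seven auxiliary results, two of them quoted from elsewhere. Separate estimates are made for the residual at the approximate zero, the finite difference matrix (twice), the pivoting path, the lengths of the chord steps, and their errors. A Cauchy sequence argument supplies the limit.

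Our aim is to replace these estimates by one. The chord map $N(x)=x-A^{-1}\ell(x)$ of a small simplex is a contraction near a nonsingular zero $x^*$. Moreover, *each quantity to be controlled is a difference of two values of $N$*. Let $z$ be the approximate zero, $v$ a vertex of the present simplex, $y=N(x)$ the restart point, and $v'$ a vertex of the next simplex. Then:

| Question | Decided by |
|---|---|
| Is the simplex accepted? | $N(v)-N(z)$ |
| Do the chord steps shorten? | $N(N(u))-N(u)$ |
| Does the restart take $n+1$ pivots? | $N(v')-N(x)$ |
| How large is the error? | $N(u)-N(x^*)$ |

Derivatives are therefore estimated only once, in Lemma 3.1(a). No Taylor remainder, interpolation residual bound or Cauchy argument is needed.

Several ingredients are not ours. It is classical to view the chord method as a contraction (see [6], and [2] for a recent hybrid method). The chord map of a simplex is treated in [1, Chapter 13], and our identity (2.1) is used for one vertex in [8, section 4] to match two algorithms. Lemma 2.1 recasts the averaging argument of [8, Theorem 3.4] without derivatives. The recurrences (4.1) and the passage from them to the orders follow [8] and Brent [3]. Our contribution is the reduction in the table and the resulting induction in Theorem 3.2.

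Section 2 recalls the fixed point algorithm and counts its pivots. Section 3 establishes the eventual behavior of the accelerated algorithm, and section 4 its order of convergence and efficiency.

## 2. The Fixed Point Algorithm

Let $e^1,\dots,e^n$ be the unit vectors. A *cell of size* $h$ is a simplex $S=\langle v^0,\dots,v^n\rangle$ in $R^n$ whose edges $v^q-v^{q-1}$ are $\pm he^1,\dots,\pm he^n$ in some order. Its diameter is $h$. It is *complete* if $0$ is a convex combination of the $\ell(v^q)$. Its *matrix* is the linear part of the affine map that agrees with $\ell$ at its vertices.

The *chord map* of a nonsingular matrix $A$ is $N(x)=x-A^{-1}\ell(x)$. If $A$ is the matrix of $S$, the affine map just mentioned has a unique zero $z$, which we call the *approximate zero* of $S$. It lies in $S$ when $S$ is complete. Since $\ell(v)=A(v-z)$ at the vertices,

$$N(v)=z\quad\text{for every vertex }v\text{ of }S. \tag{2.1}$$

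The *centered cell* $S(y,\epsilon)$ has vertices

$$v^0=y-\epsilon\left(\tfrac{2n-1}{2n},\tfrac{2n-3}{2n},\dots,\tfrac1{2n}\right)^T,\qquad v^q=v^{q-1}+\epsilon e^q\quad(q=1,\dots,n).$$

It contains $y$ in its interior and lies within $\epsilon$ of $y$.

The algorithm uses Todd's triangulation $J_3$ of $R^n\times(0,1]$ [11], [12]. Its simplexes between heights $h$ and $2h$, for $h=\frac12,\frac14,\dots$, are obtained as follows. Take a point $c$ whose coordinates are odd multiples of $h$, and let $c'$ be the nearest point whose coordinates are odd multiples of $2h$. Order the coordinates and choose $0\le j\le n$. The vertices are the $n+2$ points visited by this walk:

- Starting at $(c,h)$, change each of the first $j$ coordinates in turn by $\pm h$.
- In one move, double the height and replace every remaining coordinate $c_p$ by $c'_p$.
- Replace each of these $c'_p$ in turn by $2c_p-c'_p$.

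The facets at height $h$ project onto cells of size $h$.

Fix a nondecreasing function $\alpha:R_+\to R_+$ with $\alpha(0)=0$ and $\alpha(1)<1$. A *run* with data $(y,A,\epsilon)$, where $A$ is nonsingular, uses the triangulation $(v^0,0)+2\epsilon J_3$, with $v^0$ as in $S(y,\epsilon)$. *Level* $k$ is the height $2^{1-k}\epsilon$. A vertex $(v,t)$ at level $k$ receives the label

$$L(v,t)=\begin{cases}\ell(v)&\text{if }\alpha\big(\|v-y\|/(2\epsilon)\big)<k,\\ A(v-y)&\text{otherwise,}\end{cases}$$

and $L$ is extended affinely to each simplex. The run starts at the facet of level $0$ containing $(y,2\epsilon)$. Each *pivot* crosses the next simplex, from one facet containing a zero of $L$ to another. The rule for breaking ties will not matter.

Let $S^{(k)}$ be the projection of the first facet reached at level $k$. We say that the run *converges* if all the $S^{(k)}$ exist and lie in a bounded set. In that case $S^{(k)}$ is labelled by $\ell$, and so is complete, for all large $k$.

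**Lemma 2.1** Let $N$ be the chord map of $A$, and suppose $\|N(v)-y\|<\epsilon/(2n)$ for every vertex $v$ of $S(y,\epsilon)$. Then the run with data $(y,A,\epsilon)$ reaches level $1$ in exactly $n+1$ pivots. Further, $S^{(1)}=S(y,\epsilon)$, and this cell is labelled by $\ell$ and complete.

**Proof** Put $a^s=(v^s,\epsilon)$ and $b^s=(2v^s-v^0,2\epsilon)$. The walks from $c=(\frac12,\dots,\frac12)$, with order $n,\dots,1$ and all signs negative, give the simplexes

$$\sigma_q=\langle b^0,\dots,b^q,a^q,\dots,a^n\rangle,\qquad q=0,\dots,n.$$

The $a^s$ are labelled by $\ell$, since $\alpha(1)<1$. Hence $x-A^{-1}L(x,t)$ equals $N(v^s)$ at $a^s$, and it equals $y$ at $b^s$. If $(x,t)\in\sigma_q$ is a zero of $L$, then $x$ is a convex combination of these values, so $\|x-y\|<\epsilon/(2n)$. As $t\ge\epsilon$, the vector $u=x-v^0$ satisfies

$$t>u_1>\dots>u_n>0.$$

Number these inequalities $0,\dots,n$. The $p$th is an equality at $a^s$ and $b^s$ whenever $s\ne p$. Thus a facet of $\sigma_q$ containing a zero must include $a^p$ or $b^p$ for every $p$, and so the vertex it omits is $a^q$ or $b^q$.

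The run enters $\sigma_n$ opposite $a^n$. Having entered $\sigma_q$ opposite $a^q$, it must leave opposite $b^q$, and for $q>0$ it thereby enters $\sigma_{q-1}$ opposite $a^{q-1}$. After $n+1$ pivots it is at $\langle a^0,\dots,a^n\rangle$. ∎

## 3. The Accelerated Fixed Point Algorithm

From now on $\ell$ is differentiable, with

$$\|\ell'(x)-\ell'(y)\|\le K\|x-y\|\quad\text{for all }x,y. \tag{3.1}$$

In our notation the algorithm of [8] reads as follows.

**Algorithm $AFPA_m$** ($m\ge1$)

**Step 0** Take $y^1\in R^n$, $\epsilon_1>0$, a nonsingular $A_0$, and $i=1$.

**Step 1** Follow the run with data $(y^i,A_{i-1},\epsilon_i)$ to the first level $k=k(i)\ge1$ at which $S^{(k)}$ is *accepted*. This means that it is labelled by $\ell$, its matrix is nonsingular, and its size $h$, approximate zero $z$ and chord map $N$ satisfy
$$\|z-N(z)\|<h/2. \tag{3.2}$$
Denote this cell, its matrix, approximate zero and chord map by $S_i$, $A_i$, $z^i$ and $N_i$.

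**Step 2** Starting from $z^i$, take $m$ steps $u\mapsto N_i(u)$. If some step is longer than the one before, discard it and take no more.

**Step 3** Let $x^{i+1}$ and $y^{i+1}=N_i(x^{i+1})$ be the ends of the last step kept. Put $\epsilon_{i+1}=\theta_i\|y^{i+1}-x^{i+1}\|$, with $0<\theta_i\le1$. Repeat from step 1 with $i+1$ for $i$.

If $\epsilon_{i+1}=0$, then $x^{i+1}$ is an exact zero and the algorithm stops. Here and in section 4 we leave this case aside.

Given a zero $x^*$ of $\ell$ with $J=\ell'(x^*)$ nonsingular, write

$$\beta=2(n+1)K\|J^{-1}\|,\qquad B(\eta)=\{x:\|x-x^*\|\le\eta\}.$$

**Lemma 3.1** Let $S\subseteq B(\eta)$ be a cell of size $h$, and suppose $\kappa=\beta\eta<1$.

(a) The matrix $A$ of $S$ is nonsingular. Its chord map $N$ takes $B(\eta)$ into itself and has Lipschitz constant $\kappa$ there.

(b) If $S$ is complete and $\kappa<\frac12$, then (3.2) holds and $S\subseteq B(2h)$.

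(c) Let $z$ be the approximate zero of $S$. If $x=N^{m-1}(z)$, $y=N(x)$ and $\epsilon=\theta\|y-x\|$ with $\theta>0$, then
$$\|x-x^*\|\le\kappa^m\eta,\qquad \|y-x^*\|+\epsilon\le(\kappa+2\theta)\|x-x^*\|.$$

**Proof** (a) Each column of $A$ is the mean of the same column of $\ell'$ along an edge of $S$. Hence $\|A-J\|\le nK\eta$, and $\|J^{-1}\|\,\|A-J\|\le\frac12$. This gives $\|u\|\le\|J^{-1}\|\,\|Au\|+\frac12\|u\|$ for all $u$, so $A$ is nonsingular with $\|A^{-1}\|\le2\|J^{-1}\|$. On $B(\eta)$, therefore,
$$\|N'(x)\|=\|A^{-1}(A-\ell'(x))\|\le2\|J^{-1}\|(nK\eta+K\eta)=\kappa.$$
The ball is convex and $N$ fixes its center, so (a) follows.

(b) Since $z\in S$, each vertex $v$ has $\|v-z\|\le h$. By (2.1),
$$\|z-N(z)\|=\|N(v)-N(z)\|\le\kappa h<h/2,$$
$$\|v-x^*\|\le h+\|N(v)-N(x^*)\|\le h+\tfrac12\|v-x^*\|.$$

(c) By (2.1), $x=N^m(v)$ for a vertex $v$, which gives the first bound. Also $\|y-x^*\|\le\kappa\|x-x^*\|$, and hence $\|y-x\|\le2\|x-x^*\|$. These give the second. ∎

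**Theorem 3.2** Assume (3.1), that $\ell'$ is nonsingular at every zero of $\ell$, and that the runs in step 1 converge. Then $AFPA_m$ is well defined. Suppose also that $\{z^i\}$ is bounded and $\theta_i/\epsilon_i\to\infty$. Then for all large $i$:

- $k(i)=1$ and $S_i=S(y^i,\epsilon_i)$;
- step 1 takes exactly $n+1$ pivots;
- all $m$ chord steps are kept.

Moreover $x^i$, $y^i$ and $z^i$ converge to one zero of $\ell$.

**Proof** Any bounded sequence of complete cells with sizes tending to $0$ has a subsequence shrinking to a point $x^*$. By continuity $\ell(x^*)=0$, so Lemma 3.1(b) applies to infinitely many of the cells.

Applied to the cells $S^{(k)}$ of a run, this remark shows that step 1 terminates. The algorithm is thus well defined, and (3.2) with the safeguard in step 2 gives $\epsilon_{i+1}<\epsilon_i/2$.

Applied to the cells $S_i$, whose sizes are at most $\epsilon_i$, the remark gives a zero $x^*$ such that
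$$S_i\subseteq B(2\epsilon_i) \tag{3.3}$$
for infinitely many $i$. For all large $i$ we also have
$$\kappa_i:=2\beta\epsilon_i<\theta_i/(4n)\le\tfrac14 .$$
We show that for such $i$, (3.3) passes from $i$ to $i+1$.

By Lemma 3.1(a), $N_i$ is a contraction of $B=B(2\epsilon_i)$ with constant $\kappa_i$. So the chord steps stay in $B$, and all $m$ are kept. By (c),
$$\|y^{i+1}-x^*\|+\epsilon_{i+1}\le3\kappa_i\cdot2\epsilon_i\le2\epsilon_i,$$
so $S=S(y^{i+1},\epsilon_{i+1})$ lies in $B$ too. Each vertex $v$ of $S$ then satisfies
$$\|N_i(v)-y^{i+1}\|=\|N_i(v)-N_i(x^{i+1})\|\le\kappa_i\left(\epsilon_{i+1}+\frac{\epsilon_{i+1}}{\theta_i}\right)<\frac{\epsilon_{i+1}}{2n}.$$
By Lemma 2.1, the next run reaches $S$ at level $1$ in $n+1$ pivots, and $S$ is labelled by $\ell$ and complete. Since $S\subseteq B$, Lemma 3.1(b) shows that $S$ is accepted and lies in $B(2\epsilon_{i+1})$.

Thus (3.3) and the three assertions hold for all large $i$. Finally, $z^i$, $x^{i+1}$ and $y^{i+1}$ lie in $B(2\epsilon_i)$, so they converge to $x^*$. ∎

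Since $\epsilon_i\to0$, the condition $\theta_i\ge-\lambda\epsilon_i\log\epsilon_i$ with $\lambda>0$ implies $\theta_i/\epsilon_i\to\infty$. Theorem 3.2 therefore contains [8, Theorem 3.6].

## 4. Asymptotic Convergence of $AFPA_m$

Under the hypotheses of Theorem 3.2, $AFPA_m$ eventually reduces to the following iteration, with $\theta=1$. By (2.1), it is the asymptotic algorithm of [8].

**Algorithm $AA_m$** ($m\ge1$)

**Step 0** Take $y^{i'}\in R^n$, $\epsilon_{i'}>0$, and $i=i'$.

**Step 1** Let $z^i$ and $N_i$ be the approximate zero and chord map of $S(y^i,\epsilon_i)$.

**Step 2** Put $x^{i+1}=N_i^{m-1}(z^i)$ and $y^{i+1}=N_i(x^{i+1})$.

**Step 3** Put $\epsilon_{i+1}=\theta_i\|y^{i+1}-x^{i+1}\|$, with $0<\theta_i\le\theta$. Repeat from step 1 with $i+1$ for $i$.

Recall that $u^i\to x^*$ with *R-order at least* $r$ if $\|u^i-x^*\|^{1/p^i}\to0$ whenever $1<p<r$.

**Theorem 4.1** Assume (3.1). Let $x^*$ be a zero of $\ell$ with $\ell'(x^*)$ nonsingular, and suppose
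$$\rho:=(1+2\theta)\,\beta\,\big(\|y^{i'}-x^*\|+\epsilon_{i'}\big)<1.$$
Then $AA_m$ is well defined, $y^i\to x^*$, and $x^i\to x^*$ with Q-order at least $m+1$:
$$\|x^{i+1}-x^*\|\le\beta^m(1+2\theta)^{m+1}\|x^i-x^*\|^{m+1}\qquad(i>i').$$
Suppose also that $\theta_i=O(\epsilon_i^s)$ for every $s\in(0,1)$, as holds when $\theta_i=-\lambda\epsilon_i\log\epsilon_i$. Then both sequences have R-order at least $m+2$.

**Proof** Put $\gamma_i=\|x^i-x^*\|$ and $\eta_i=\|y^i-x^*\|+\epsilon_i$, so that $S(y^i,\epsilon_i)\subseteq B(\eta_i)$. If $\eta_i\le\eta_{i'}$, then Lemma 3.1 shows that iteration $i$ is defined and that
$$\gamma_{i+1}\le(\beta\eta_i)^m\eta_i,\qquad \eta_{i+1}\le(\beta\eta_i+2\theta_i)\gamma_{i+1}. \tag{4.1}$$
Hence $\eta_{i+1}\le(1+2\theta)\gamma_{i+1}\le\rho\eta_i$. By induction these bounds hold for all $i\ge i'$, and both sequences converge. Substituting $\eta_i\le(1+2\theta)\gamma_i$ in the first bound of (4.1) gives the Q-order.

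Under the extra hypothesis, (4.1) and $\epsilon_i\le\eta_i$ give $\eta_{i+1}=O(\eta_i^{m+1+s})$ for every $s\in(0,1)$. So if $1<p<r<m+2$, then $\eta_{i+1}\le\eta_i^r<1$ for all large $i$. Thus eventually $\eta_i\le d^{\,r^i}$ for some $d<1$, and $\eta_i^{1/p^i}\to0$. Both $\|y^i-x^*\|$ and $\gamma_{i+1}$ are at most $\eta_i$, which gives the R-orders. ∎

This contains [8, Theorem 4.3], whose starting condition is the same with the larger constant $(2n+\frac52)K\|J^{-1}\|$ in place of $\beta$.

**Corollary 4.2** Under the hypotheses of Theorem 3.2, the sequence $\{x^i\}$ of $AFPA_m$ has Q-order at least $m+1$. If $\theta_i=-\lambda\epsilon_i\log\epsilon_i$ for all large $i$, then $\{x^i\}$ and $\{y^i\}$ have R-order at least $m+2$.

**Proof** By Theorem 3.2, the algorithm agrees with $AA_m$ from some index on, and $\|y^i-x^*\|+\epsilon_i\to0$. Apply Theorem 4.1 with $i'$ large. ∎

The Hölder case noted in [8] needs no further argument. If the right side of (3.1) is $K\|x-y\|^\nu$ with $0<\nu\le1$, replace $K\eta$ by $K\eta^\nu$ in the proof of Lemma 3.1, so that $\kappa=\beta\eta^\nu$. The proof of Theorem 3.2 then applies when $\theta_i/\epsilon_i^\nu\to\infty$. That of Theorem 4.1 applies when $(1+2\theta)\beta\eta_{i'}^\nu<1$. It gives Q-order at least $m\nu+1$, and R-order at least $m\nu+\nu+1$ if $\theta_i=O(\epsilon_i^s)$ for every $s\in(0,\nu)$.

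Finally, in the setting of Corollary 4.2 each late cycle uses $n+m+1$ evaluations of $\ell$. With $\theta_i=-\lambda\epsilon_i\log\epsilon_i$, the efficiency in Brent's sense [3] is therefore at least $\log(m+2)/(n+m+1)$, the value found in [8].
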